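# The Price of Reproducible AllReduce with Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

Straggler-aware AllReduce algorithms save time by summing the data of early GPUs first. Floating-point addition is not associative, so their output depends on which GPU was late. We determine what it costs to remove this dependence. We propose ReproAR, an online algorithm that reproduces any prescribed summation order bit for bit. For every arrival pattern on $n$ GPUs, its exposed bandwidth cost is within a factor $\rho+O(1/n)$ of the best schedule that knows all arrivals and reorders sums freely, where

$$\rho=\max_{0\le\lambda\le1}\frac{1+\lambda^2}{1+\lambda^3}=1.1184\ldots$$

Among algorithms that exchange inputs and partial sums, this factor is optimal for the order used by Ring. For the order used by Recursive Halving/Doubling, the optimal factor tends to $10/9$. Varying the order across the buffer lowers the limiting factor to at most $1.06$, and no order lowers it below $28/27$. With a single straggler, reproducibility costs just one round more than StragglAR.

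## 1 Introduction

AllReduce sums gradients and activations across GPUs. Classical algorithms such as Ring and Recursive Halving/Doubling (RHD) wait for every GPU and then spend about two buffer transmission times communicating. Devraj et al. [1] showed that the wait can be put to use. Their algorithm, StragglAR, reduces the data of the first $n-1$ GPUs while the last is still computing, which nearly halves the exposed time on large clusters.

This speedup has a side effect: the straggler's input is always added last. Suppose three GPUs hold the single-precision numbers $2^{30}$, $-2^{30}$ and $1$, and the others hold zero. The output is $1$ if the third GPU is the straggler and $0$ if the first is. Fixing the presumed straggler in advance, as the experiments of [1] do, avoids the problem but loses the speedup whenever another GPU lags. We therefore ask: *how much of the gain from stragglers survives if the output bits must not depend on timing?*

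**Our key insight.** Early GPUs can move their inputs without adding them. A GPU that has collected the early inputs for a chunk needs only the late ones, and it can then add all of them in any order. Early GPUs should therefore own larger chunks than late GPUs. With the right sizes, this simple strategy is optimal in the worst case.

**Our proposal.** ReproAR keeps such a weighted assignment up to date as GPUs arrive, with no straggler prediction. We complement it with a lower bound for every summation order, obtained by evaluating the order's trees in saturating arithmetic. These tools give the prices in Table 1.

| Summation order | Worst-case slowdown from reproducibility, $n\to\infty$ |
|---|---|
| Every order | at most $\rho=1.1184\ldots$ |
| Ring | exactly $\rho$ |
| RHD | exactly $10/9$ |
| Best possible order | between $28/27$ and $1.06$ |

*Table 1: Upper bounds are achieved online. Lower bounds hold even when the arrivals are known in advance.*

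## 2 Background and Related Work

A sum of $n$ inputs is described by a rooted binary tree whose leaves are the ranks. Children are unordered, since floating-point addition is commutative. Two different trees group some three leaves differently, so the standard cancellation example above separates them. An algorithm built from ordinary additions is thus reproducible exactly when each coordinate uses the same tree in every run.

**Related Work.** Proficz [2] arranges the reduction by arrival time. StragglAR [1] and the tree algorithm of Ho and Zhao [3] reduce the non-stragglers first. In all three, the summation order follows the arrival pattern. Chen et al. [4] give lower bounds and algorithms for ranks with slow links, which is a different kind of straggler.

Reproducibility can be obtained from order-independent accumulators [5], which widen the partial sums, or from a fixed tree. Recent work discusses fixed trees for in-network reduction [6], enforces them in GPU kernels [7], and verifies them across library versions [8].

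The closest theory is due to Yang [9], whose Theorem 6.1 computes a bandwidth-optimal placement of a prescribed dataflow graph of bounded treewidth. We use a similar duality between schedules and link prices. That theorem solves individual instances in which all ranks are present from the start. We know of no earlier bound on the cost of a fixed order under staggered arrivals.

We borrow four further tools:

- the allpairs exchange of MSCCL [10];
- the counting argument behind the synchronous lower bound [11];
- two-hop relaying from peer-to-peer broadcast [12];
- pipelined hypercube broadcast [13].

At one parameter value, our saturating recursion is Fitch's parsimony algorithm [14]. The bound $28/27$ rests on Steel's observation [15] that the parsimony score of a uniformly random two-colouring has the same distribution on every binary tree. We reprove the part we need.

## 3 ReproAR: A Reproducible Straggler-Aware AllReduce Algorithm

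**Cost model.** There are $n\ge3$ ranks $0,\dots,n-1$, each with a buffer of $s$ bytes. As in [1], we focus on the $\beta$ term of the $\alpha$–$\beta$ model. The buffer is arbitrarily divisible and has size $1$, and time is measured in units of $s\beta$.

A schedule cuts the buffer into finitely many pieces and makes finitely many transfers. Each transfer carries, for one piece, an input or partial sum that the sender already holds. Additions are free.

**GPU connectivity.** Any two ranks can communicate. Each rank sends at total rate at most $1$ and receives at total rate at most $1$. The *load* of a set of transfers is the largest volume that any rank sends or receives.

**Arrivals.** Rank $i$ cannot communicate before its arrival time $a_i$. The last arrival is at time $0$, and the *exposed time* is the time at which all ranks have the result. An *online* algorithm has a common clock and knows only which ranks have arrived so far.

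For a set $L$ of $k$ stragglers with $1\le k\le n-1$, let $a_L$ be the pattern in which $L$ arrives at time $0$ and the other, *early*, ranks arrive at time $-1$. We write $\lambda=k/n$ and $\mu=1-\lambda$.

**Definition.** A *summation order* $\mathcal O$ assigns a tree to each of finitely many parts of the buffer. Let $T_{\mathcal O}(a)$ be the infimum of the exposed times of schedules that evaluate these trees. Let $\mathrm{OPT}(a)$ be the infimum when any bracketing is allowed. Both may use full knowledge of $a$. The **price** of $\mathcal O$ is

$$\pi(\mathcal O)=\sup_a\frac{T_{\mathcal O}(a)}{\mathrm{OPT}(a)}.$$

The *left-to-right* order adds ranks $0,1,\dots,n-1$ in sequence. Ring uses a cyclic shift of this sequence for each chunk. RHD, for $n$ a power of two, uses one complete binary tree.

### 3.1 Algorithm Design

**Chunk sizes.** Suppose that $k\ge1$ ranks are missing. Each early rank owns a chunk of size $p$, and each straggler owns one of size $q$, where

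$$p=\frac{n-2}{Z},\qquad q=\frac{k-1}{Z},\qquad Z=(n-k)(n-2)+k(k-1).$$

These sizes sum to $1$. Put

$$x_k=(k-1)p=(n-2)q=\frac{(k-1)(n-2)}{(n-k)(n-2)+k(k-1)}.$$

**Precondition and completion.** In the precondition, each early rank collects the unreduced inputs of the other early ranks for its chunk. In the completion, each owner receives the inputs it still lacks, evaluates the prescribed trees, and sends the result to everyone.

**Unknown arrivals.** The missing set changes over time, so ReproAR renews the precondition one slice at a time. Ranks keep their own inputs, so an outdated precondition can be discarded.

> **Algorithm 1: ReproAR**
>
> **Input:** an order $\mathcal O$ and an integer $K$.
>
> 1. Cut the buffer into $K$ slices, each containing a $1/K$ fraction of every part of $\mathcal O$. Cut time into slots of length $1/K$.
> 2. If some ranks are missing at the start of slot $r$, use the slot to establish the precondition for that missing set on slice $r\bmod K$.
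> 3. At the first slot boundary with no rank missing, run the completions of all slices together, pipelined.

### 3.2 Communication Complexity

The function $(1+\lambda^2)/(1+\lambda^3)$ increases up to the root $\lambda_*=0.5960\ldots$ of $\lambda^3+3\lambda=2$ and decreases afterwards. Its maximum is $\rho=2/(3\lambda_*)$.

**Theorem 1.** *Fix an order $\mathcal O$ and $\varepsilon>0$. With sufficiently fine slices and pipelining, ReproAR evaluates $\mathcal O$ on every arrival pattern $a$ in exposed time at most*

$$\min\Big\{\rho\cdot\mathrm{OPT}(a)+\frac3n,\ \frac{2(n-1)}n\Big\}+\varepsilon.$$

*On $a_L$, its exposed time is at most $1+x_k+\varepsilon$.*

The proof is in Appendix A. Intuitively, each slice sees one early group and one late group, and its completion has load at most $\rho(1+\lambda)$. The average of $1+\lambda$ over the slices is, up to $2/n$, a lower bound on OPT. The second term of the minimum is Ring's cost, so ReproAR needs no minimum delay to break even.

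For one straggler we can also count rounds exactly in the model of [1]. There, the buffer has $n-1$ chunks, and in each round the ranks are matched in pairs that exchange one chunk each way. StragglAR takes $n+\log n-2$ rounds, with logarithms to base $2$.

**Theorem 2.** *Let $n\ge4$ be a power of two, with one straggler. From ReproAR's precondition, every order can be completed in $n+\log n-1$ rounds. For the left-to-right order with straggler $0$, no precondition allows fewer.*

This precondition has load $(n-2)/(n-1)$, the same as StragglAR's ReduceScatter. The schedule is given in Appendix B.

## 4 Evaluating Summation Orders

### 4.1 The Overflow of a Tree

Fix a tree, a set $L$, and $\theta\in[0,1]$. Set $d=1$ at straggler leaves and $d=0$ at early leaves. At a non-root internal vertex $v$ with children $u,w$, let

$$d(v)=d(u)+d(w)-\theta,\quad\text{clipped to }[0,1].$$

The **overflow** at $v$ is $(d(u)+d(w)-\theta-1)^+$. At the root it is $(d(u)+d(w)-1)^+$. Let $\Omega_\theta$ be the total overflow of the tree, and let $\overline\Omega_\theta(L)$ be its average over the buffer.

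Call an order *symmetric* if trees that differ only by a relabelling of the ranks occupy equal shares of the buffer.

**Theorem 3.** *For $1\le k\le n-1$, we have $\mathrm{OPT}(a_L)=1+(k-1)/n$, whereas every order satisfies*

$$T_{\mathcal O}(a_L)\ \ge\ 1+\max_{0\le\theta\le1}\frac{k-1-\overline\Omega_\theta(L)}{n-k+\theta k}.\tag{1}$$

*Equality holds for symmetric orders.*

The proof is in Appendix C. It charges $1$ for each value received by an early rank and $\theta$ for each value received by a straggler. The overflow is then exactly the amount that partial sums can save.

### 4.2 Scaling Characteristics

**Theorem 4.**

*(a) For the left-to-right order and each $1\le k\le n-1$, some $L$ of size $k$ has $T_{\mathcal O}(a_L)=1+x_k$.*

*(b) The Ring order has price $\rho\pm O(1/n)$.*

*(c) The RHD order has price $10/9\pm O(1/n)$.*

*(d) Every order has price at least $28/27-2/n$.*

*(e) Some order has price at most $1.06+O(1/n)$.*

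*All upper bounds are achieved online, up to an arbitrarily small additive error.*

The proof is in Appendix D. By part (a), the middle row of Table 2 is the best guarantee that can hold for all orders.

| Stragglers $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Free reordering | 1 | 1.125 | 1.25 | 1.375 | 1.5 | 1.625 | 1.75 |
| ReproAR | 1 | 1.158 | 1.333 | 1.5 | 1.632 | 1.714 | 1.75 |
| Ring | 1.75 | 1.75 | 1.75 | 1.75 | 1.75 | 1.75 | 1.75 |

*Table 2: Exposed time on $a_L$ for 8 GPUs, in units of $s\beta$, computed from the formulas above.*

**Limitations.** Our results are analytical, and only Theorem 2 accounts for message startup costs. ReproAR stores up to one extra buffer per GPU for its precondition. The lower bounds treat inputs and partial sums as opaque values, so they do not cover compression or other number formats. The order in part (e) uses all relabellings of a tree and is not intended for deployment. We do not determine where the best order's price lies between $28/27$ and $1.06$.

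## 5 Conclusion

Most of the benefit of straggler-aware AllReduce comes from moving data early, and only a small part comes from reordering additions. On large clusters, a library can keep the exact output bits of its existing algorithm and stay within 12% of the best exposed bandwidth cost on every arrival pattern. Some loss is unavoidable for every summation order.

# Appendix

## A Proof of Communication Complexity

Let $P=\sum_i(1+a_i)^+$.

**Lemma 1.** $\mathrm{OPT}(a)\ge\max\{1,\ 1+(P-2)/n\}$.

*Proof.* The last rank must receive a value for every coordinate, which takes time $1$.

For the second bound, cut the pieces so that no transfer straddles time $0$. For a given coordinate, let $S$ be the set of ranks that send nothing for it before time $0$. Rank $i$ can send volume at most $-a_i$ by then, so $|S|$ averages at least $P$ over the buffer.

List the coordinate's transfers by finishing time. Consider the first one after which some rank $r$ holds values that together involve all inputs. It occurs after time $0$, because the last rank must have communicated. By that point every rank in $S\setminus\{r\}$ has sent a value, and each of the $n-1$ ranks other than $r$ must still receive one.

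The volume transferred after time $0$ is therefore at least $P+n-2$. The total receiving rate is at most $n$. ∎

A *scheme* for a nonempty set $L$ has two parts. The first is a precondition of load at most $1$, in which the ranks outside $L$ send their own inputs to one another. The second is a completion that finishes evaluating $\mathcal O$ at every rank. The load of the scheme is the load of its completion. We allow $L$ to contain all ranks.

**Lemma 2.** *A scheme of load $f$ for a proper subset $L$ gives $T_{\mathcal O}(a_L)\le f$. If every nonempty $L$ has a scheme of load at most $c(1+|L|/n)$, then for every $\varepsilon>0$, Algorithm 1 with these schemes achieves exposed time at most $c(\mathrm{OPT}(a)+2/n)+\varepsilon$ on all $a$. In particular, $\pi(\mathcal O)\le c(1+2/n)$.*

*Proof.* Arrange a completion of load $f$ in levels $1,\dots,\Delta$, so that each transfer depends only on earlier levels. Cut every piece into $M$ equal parts, and run level $j$ of part $m$ in stage $j+m-1$. A stage consists of independent transfers of load at most $f/M$, so it takes time $f/M$ when they run concurrently. The total is $(1+(\Delta-1)/M)f$, which tends to $f$. Since the precondition fits in $[-1,0]$, the first claim follows.

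In Algorithm 1, the precondition of one slice fits in one slot. Let $\delta\in[0,1/K)$ be the first slot boundary at or after time $0$. The slices were last renewed at the times $\delta-i/K$ for $i=1,\dots,K$, with nonempty missing sets $L_i$.

Rank $j$ can lie in $L_i$ only if $i>-Ka_j$, which holds for at most $K(1+a_j)^++1$ values of $i$. The combined completion therefore has load at most

$$\frac cK\sum_{i=1}^K\Big(1+\frac{|L_i|}n\Big)\le c\Big(1+\frac Pn+\frac1K\Big).$$

Apply Lemma 1, and take $K$ and $M$ large. ∎

**Lemma 3.** *For $1\le k\le n$, the construction of §3.1 is a scheme of load*

$$1+x_k\le\min\Big\{\frac{2(n-1)}n,\ (1+\lambda)\frac{1+\lambda^2}{1+\lambda^3}\Big\}.$$

*Proof.* In the precondition, each early rank sends and receives $(n-k-1)p\le1$. In the completion:

- An early rank receives $kp+(1-p)$ and sends $kq+(n-1)p$. Both equal $1+(k-1)p$.
- A straggler sends and receives $(1-q)+(n-1)q=1+(n-2)q$.

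So the load is $1+x_k$. We have $x_1=0$, and for $k\ge2$,

$$\frac1{x_k}=\frac{n-k}{k-1}+\frac k{n-2}.$$

This is at least $n/(n-2)$, and also at least $\mu/\lambda+\lambda$. The latter bound gives $1+x_k\le(1+\lambda^2)/(1-\lambda+\lambda^2)$, which is the second expression in the minimum. ∎

**Proof of Theorem 1.** Apply Lemmas 2 and 3 with $c=\rho$, noting that $2\rho<3$. The combined completion has load at most the average of the numbers $1+x_{|L_i|}$, and hence at most $2(n-1)/n$. On $a_L$, every $L_i$ equals $L$. ∎

## B ReproAR for One Straggler

**Proof of Theorem 2.** *Schedule.* Let $n=2^m$. Label the ranks by the field $\mathbb F_n$, with the straggler at $0$. Let $\gamma$ generate the multiplicative group, so that any $m$ consecutive powers of $\gamma$ form a basis over $\mathbb F_2$. Rank $\gamma^j$ owns chunk $j$, for $0\le j\le n-2$.

In round $r=0,\dots,n-2+m$, match each $z$ with $z+\gamma^r$, and send as follows.

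- The straggler sends its input for chunk $r$, if that chunk exists.
- A rank $z\ne0$ expands $z$ in the basis $\gamma^{r-m},\dots,\gamma^{r-1}$ and takes the smallest exponent $j$ that occurs. It sends the result of chunk $j$ if $0\le j\le n-2$.

We claim that for $0\le i\le m$, after round $j+i$ the result of chunk $j$ is held by all of

$$\gamma^j+\mathrm{span}(\gamma^{j+1},\dots,\gamma^{j+i}).$$

For $i=0$, the owner has just received its last missing input. For $i\ge1$, the ranks told to send chunk $j$ are exactly the set claimed for $i-1$, and they send in direction $\gamma^{j+i}$. This proves the claim. For $i=m$ the set is the whole field.

*Lower bound.* Suppose that $n-2+m$ rounds suffice. The straggler sends one chunk per round, so it sends nothing for some chunk $c$ during the first $n-2$ rounds.

Call a rank *informed* if it holds a value for $c$ that involves the straggler's input. The number of informed ranks must grow from $1$ to $n$ in the last $m$ rounds, so it doubles in each. Hence the straggler is never matched with another informed rank.

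The straggler must therefore compute every ancestor of its own leaf for $c$. In the left-to-right tree, this requires receiving all $n-1$ other inputs. It also receives at least one value for each of the other $n-2$ chunks. This takes $2n-3>n-2+m$ rounds, a contradiction. ∎

## C Proof of the Overflow Formula

Fix a tree, a number $\theta\in[0,1]$, and a set $L$ with $1\le k\le n-1$. Give early ranks weight $1$ and stragglers weight $\theta$. The weight of a transfer is that of its receiver.

At an internal vertex with children $u,w$, write $\sigma=d(u)+d(w)$. Set $g=0$ at the leaves, and at each non-root internal vertex set

$$g(v)=g(u)+g(w)+\min(\theta,\sigma).$$

At such a vertex, $\sigma$ is the sum of $\min(\theta,\sigma)$, $d(v)$, and the overflow. By induction, the number of stragglers below $v$ equals $g(v)+d(v)$ plus the overflow in its subtree. For the children $u,w$ of the root, this gives

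$$g(u)+g(w)+\min(0,\sigma-1)=k-1-\Omega_\theta.\tag{2}$$

**Lemma 4.** *On $a_L$, the transfers after time $0$ for a coordinate with this tree have total weight at least $(n-k+\theta k)+(k-1-\Omega_\theta)$.*

*Proof.* Values that are not vertices of the tree cannot contribute to its root, so discard them. Give every early rank all vertices with no straggler below them. Transfers begun before time $0$ can then be ignored. List the others by finishing time, and let each rank perform every possible addition immediately.

For a non-root vertex $v$ and a rank $r$, define

$$\varphi(v,r)=\begin{cases}d(v)&\text{if $r$ is early},\\0&\text{if $r$ is a straggler in the subtree of $v$},\\\theta&\text{otherwise.}\end{cases}$$

**Invariant.** If $r$ holds $v$, then the transfers so far that carry $v$ or its descendants have weight at least $g(v)+\varphi(v,r)$.

**Base case.** For the values held at time $0$, both terms vanish.

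**Inductive step.** Rank $r$ can obtain $v$ in three ways.

1. It receives $v$. The sender held $v$, so the weight was at least $g(v)$. The transfer adds the weight of $r$, which is at least $\varphi(v,r)$.
2. It is early and adds $u$ and $w$. Their subtrees are disjoint, so the weight is at least $g(u)+g(w)+\sigma\ge g(v)+d(v)$.
3. It is a straggler and adds $u$ and $w$. Then $\varphi(u,r)+\varphi(w,r)=\theta+\varphi(v,r)$, and $g(u)+g(w)+\theta\ge g(v)$.

Now let $r$ be the first rank to hold both children $u,w$ of the root. The weight so far, minus the weight of $r$, is at least $g(u)+g(w)+\sigma-1$ if $r$ is early, and at least $g(u)+g(w)$ otherwise. By (2), both quantities are at least $k-1-\Omega_\theta$. Every other rank must still receive a value, and the weights of all ranks sum to $n-k+\theta k$. ∎

For upper bounds, let a single party, the *hub*, start with all early inputs. A *plan* is a sequence of transfers among the hub and the stragglers after which one party, the *finisher*, computes the root. Each straggler sends exactly once, except that a straggler finisher does not send. The *surplus* of a party is the number of values it receives, minus one if it is the finisher.

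**Lemma 5.** *Suppose plans are assigned to pieces of the buffer so that the mean surplus is at most $(n-k)x$ for the hub and at most $x$ for each straggler. Then $L$ has a scheme of load at most $1+x$.*

*Proof.* By Lemma 3 we may assume $x\le(n-2)/n$. Divide each piece equally among the early ranks, each of which acts as the hub for its part. Collecting the early inputs at the hubs has load below $1$.

After a plan, the finisher sends the result to a *helper*, which forwards it to the remaining $n-2$ ranks. If the two coincide, that rank sends $n-1$ copies. In either case, charge one send to the finisher and $n-2$ to the helper. Each rank receives $1$ plus its mean surplus, which is at most $1+x$.

Excluding the helper charges, the total volume sent is the total mean surplus plus $2$, so it is at most $nx+2$. Each straggler accounts for exactly $1$ of this. Each early rank accounts for at most

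$$\frac{nx+2-k}{n-k}\le1+x,$$

because $kx\le n-2$.

Including the helper charges, the volume sent equals the volume received, which is at most $n(1+x)$. So before those charges, the ranks' slacks below $1+x$ sum to at least $n-2$. Assign the helper role in proportion to these slacks. ∎

**Lemma 6.** *Some plan transfers each vertex at most once and satisfies*

$$(\text{hub surplus})+\theta\cdot(\text{total straggler surplus})=k-1-\Omega_\theta.$$

*Proof.* For each non-root vertex $v$, we build two ways to evaluate its subtree:

- (i) with weight $g(v)$, ending at a straggler of the subtree if $d(v)>0$ and at the hub otherwise;
- (ii) with weight $g(v)+d(v)$, ending at the hub.

At a leaf, (i) is empty, and (ii) sends the input to the hub if it belongs to a straggler. At an internal vertex there are two options.

- **H:** Use (ii) for both children and add at the hub. The weight is $g(u)+g(w)+\sigma$.
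- **S:** If $\sigma>0$, say with $d(u)>0$, use (i) for both children and send $w$ to the straggler holding $u$. The weight is $g(u)+g(w)+\theta$.

If $\sigma\le\theta$, then H serves as both (i) and (ii). Otherwise S serves as (i). For (ii), take the cheaper of H and S followed by a transfer to the hub. Its weight is $g(v)+\min(\sigma-\theta,1)=g(v)+d(v)$.

In each construction, every straggler of the subtree sends exactly once, apart from the final holder of $v$. At the root, use H if $\sigma\le1$ and S otherwise. Subtracting the finisher's weight leaves the left side of (2). ∎

**Proof of Theorem 3.** *Free reordering.* Let the hub add all early inputs, and let every other party send one value to the finisher, whose surplus is then $k-1$. Make each straggler the finisher on $1/n$ of the buffer, and the hub on the rest. Lemmas 5 and 2 give $\mathrm{OPT}(a_L)\le1+(k-1)/n$.

Conversely, consider the rank $r$ in the proof of Lemma 1. If $r$ is early, all $k$ stragglers have sent a value after time $0$. If $r$ is a straggler, the other $k-1$ stragglers and some early rank have done so. Each coordinate therefore needs $k+n-1$ transfers after time $0$, which gives the matching bound.

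*Inequality (1).* Average Lemma 4 over the buffer. Weighted volume is received at rate at most $n-k+\theta k$.

*Equality.* Let $x$ be the maximum in (1). For $\theta=1$, we have $d(v)=0$ unless all leaves below $v$ are stragglers. Hence $\Omega_1=0$ and $x\ge(k-1)/n$.

Consider all ways of cutting the buffer and assigning plans that transfer each vertex at most once. The resulting pairs $(y_1,y_2)$ of mean hub surplus and mean total straggler surplus form a compact convex set $C$.

Suppose no point of $C$ has both $y_1\le(n-k)x$ and $y_2\le kx$. Separation then gives $b_1,b_2\ge0$ such that

$$b_1y_1+b_2y_2>\big(b_1(n-k)+b_2k\big)x\quad\text{throughout }C.$$

If $b_2\le b_1$, this contradicts Lemma 6 with $\theta=b_2/b_1$. If $b_2>b_1$, it fails at $(k-1,0)$, the point obtained by sending everything to the hub.

So such a point of $C$ exists. A symmetric order is preserved by permutations of $L$, and averaging the assignment over these gives all stragglers the same surplus. Lemmas 5 and 2 finish the proof. ∎

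## D Prices of Specific Orders

We prove the five parts of Theorem 4 in turn. The first two use the sequences

$$\chi_i=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor\in\{0,1\},\qquad y_i=1+\lfloor i\theta\rfloor-i\theta\in[0,1],$$

which satisfy $y_i=y_{i-1}+\chi_i-\theta$.

**(a) Left-to-right.** Take $\theta=(k-1)/(n-2)$ and

$$L=\{0\}\cup\{1\le i\le n-2:\chi_i=1\}.$$

Then $|L|=k$. For $i\le n-2$, the prefix ending at rank $i$ has $d=y_i$, with no clipping. Rank $n-1$ is early, so the root has no overflow either. Thus (1) gives $T_{\mathcal O}(a_L)\ge1+x_k$, and Theorem 1 matches this. ∎

**(b) Ring.** The upper bound follows from Theorem 1 and $\mathrm{OPT}\ge1$.

For the lower bound, let $k$ be the integer nearest $\lambda_*n$, and take $\theta=\lambda=k/n$. Both sequences have period $n$, and $L=\{0\le i<n:\chi_i=1\}$ has size $k$.

Follow any cyclic summation, comparing $d$ with $y_i$ after rank $i$ is added. Their distance starts at most $1$. Adding $\chi_i-\theta$ to both preserves the distance, and clipping $d$ reduces it by the amount clipped. The non-root overflow therefore totals at most $1$, and $\Omega_\theta\le2$. By Theorem 3,

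$$\pi(\mathcal O)\ge\frac1{1+\lambda}\Big(1+\frac{\lambda-3/n}{1-\lambda+\lambda^2}\Big)=\rho-O(1/n).\qquad∎$$

**(c) RHD.** For the lower bound, put one leaf of each sibling pair in $L$, and take $\theta=1/2$. Every non-root internal vertex has $d=1/2$, and there is no overflow. So $T_{\mathcal O}(a_L)\ge5/3-4/(3n)$, while $\mathrm{OPT}(a_L)\le3/2$.

For the upper bound, Lemma 2 asks for schemes of load at most $\frac{10}9(1+\lambda)$. Lemma 3 supplies them when $\lambda\le1/2$ or $\lambda=1$. Otherwise at least $k-n/2$ sibling pairs consist of two stragglers. Select exactly that many, and consider two plans.

- **Plan A:** In each selected pair, one member sends to the other, which forwards the sum to the hub. The two roles are shared equally. The remaining stragglers send to the hub, which receives $n/2$ values in all.
- **Plan B:** All inputs are sent to one straggler.

Put $x=1/(1+2\mu^2)$. Use Plan A on a fraction $2\mu x\le1$ of the buffer, and Plan B on the rest. The hub's mean surplus is at most $\mu xn=(n-k)x$. The stragglers' total is at most

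$$2\mu x\,(k-n/2)+(1-2\mu x)\,n=kx.$$

Plan A contributes at most $\mu x\le x$ to any one straggler. We can therefore distribute the finishers of Plan B so that each straggler's mean surplus is at most $x$. Lemma 5 gives load at most $1+x$, and

$$\frac{10}9(1+\lambda)-(1+x)=\frac{2(1-2\mu)(1-3\mu+5\mu^2)}{9(1+2\mu^2)}\ge0.\qquad∎$$

**(d) Every order.** Take $\theta=1/2$, and put each rank in $L$ independently with probability $1/2$. Then $d$ takes values in $\{0,\frac12,1\}$, and complementing $L$ replaces $d$ by $1-d$. Write

$$\eta_v=\Pr[d(v)=1]=\Pr[d(v)=0].$$

Leaves have $\eta=1/2$. Since the children of a vertex are independent,

$$\eta_v=\eta_u\eta_w+\eta_u(1-2\eta_w)+\eta_w(1-2\eta_u)=\eta_u+\eta_w-3\eta_u\eta_w.$$

A non-root vertex overflows only when both children have $d=1$, and then by $1/2$. Its expected overflow is $\eta_u\eta_w/2=(\eta_u+\eta_w-\eta_v)/6$. These terms telescope to at most $n/12$. Including the root, every tree has $\mathbb E\,\Omega_{1/2}\le n/12+1$.

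For $1\le k\le n-1$, Theorem 3 gives

$$\pi(\mathcal O)\Big(1+\frac{k-1}n\Big)\Big(n-\frac k2\Big)\ge n+\frac k2-1-\overline\Omega_{1/2}(L).$$

This also holds for $k=0$ and $k=n$, since the right side is then $n-1$ and $\pi(\mathcal O)\ge1$. The left side is concave in $k$, so taking expectations yields

$$\pi(\mathcal O)\cdot\frac{9n}8\ge\frac{7n}6-2.$$

Hence $\pi(\mathcal O)\ge28/27-2/n$. ∎

**(e) A better order.** Choose a tree with $\lfloor n/4\rfloor$ disjoint subtrees, called *quadruples*, each the sum of two *pairs* of leaves. Let $\mathcal O$ use all relabellings of this tree equally. Averaging over the buffer is then the same as choosing $L$ uniformly among the sets of size $k$.

Lemma 3 handles $k=n$. For $1\le k\le n-1$, put

$$h=\frac{\lambda^2}2+\frac{\lambda^4}4,\qquad \xi=\lambda^2-h,\qquad \zeta=1-\frac{\mu^2}2,\qquad D=\xi+\mu\zeta,\qquad x=\frac{(\lambda-h)\zeta}D.$$

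Note that $D\ge\lambda^2/4+\mu/2\ge1/4$. We again mix two plans.

- **Plan A:** Pairs and quadruples consisting only of stragglers are evaluated among their own members. The stragglers' remaining values go to the hub. If there are $H$ such pairs and quadruples, the stragglers receive $H$ values and the hub receives $k-H$. The mean of $H$ lies between $nh-O(1)$ and $nh$.
- **Plan B:** The hub adds each pair of early inputs. All remaining values go to one straggler, which receives $n\zeta+O(1)$ values on average.

Use Plan A on a fraction $\mu\zeta/D$ of every part of the buffer, and Plan B on the remaining fraction $\xi/D$. The hub's mean surplus is at most $(n-k)(x+O(1/n))$. Since $\mu h+\xi=\lambda(\lambda-h)$, the stragglers' total is at most

$$\frac{n\zeta(\mu h+\xi)}D+O(\lambda^2)=k\big(x+O(1/n)\big).$$

Averaging over permutations of $L$ shares this total equally. Lemma 5 gives load at most $1+x+O(1/n)$, uniformly in $k$.

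It remains to bound $x$. We have $x-\lambda=\xi(\zeta-\lambda)/D$ and $\zeta-\lambda=\mu(1+\lambda)/2$. Hence $(1+x)/(1+\lambda)=1+1/F(\lambda)$, where

$$F(\lambda)=\frac2\mu+\frac{2\zeta}\xi=\frac2{1-\lambda}+\frac2{\lambda^2}+\frac4\lambda+\frac{4\lambda-2}{2-\lambda^2}.$$

For $\lambda\le1/2$, we have $F\ge2+8+8-8/7>50/3$.

On $[1/2,1)$, all four terms are convex. For the last term, this holds because it is a product of nonnegative increasing convex functions. Direct evaluation gives $F(0.68)>16.92$ and $0<F'(0.68)<1.18$. The tangent at $0.68$ then shows that

$$F>16.92-0.18\cdot1.18>50/3$$

on this interval too. Thus $1+x\le1.06\,(1+\lambda)$, and Lemma 2 completes the proof. ∎
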